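# The max-flow min-cut ratio for multicommodity flows in directed planar networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst case ratio between min-cut and max-flow for concurrent flow problems with $k$ commodities in directed planar networks. A cut is any set of arcs, and its value is its capacity divided by the demand it disconnects. The ratio is $O(\sqrt k\log^{7/2}k)$ for all capacities and demands, and it is $\Omega(\sqrt k)$ in some acyclic planar networks.

Plotkin and Tardos showed that in undirected networks large demands do not make the ratio worse by more than a constant factor, and they asked what happens in the directed case. Kawarabayashi and Sidiropoulos later proved an $O(\log^3 n)$ bound for directed planar networks with $n$ nodes. Our lower bound, which uses networks and demands of size $2^{O(\sqrt k\log k)}$, shows that $n$ cannot be replaced by $k$ in their theorem.

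More precisely, for integral demands with sum at most $D$, the worst ratio is $\min\{\sqrt k,\log D\}$ up to factors polylogarithmic in $k$. The min-cut of a directed planar network can nevertheless be approximated to within $O(\log^3k)$ in randomized polynomial time.

## 1 Introduction

In a multicommodity flow problem, $k$ commodities compete for the capacity of one network, and each has a demand to be carried from its source to its sink. If deleting a set of arcs disconnects more demand than these arcs can carry, the problem is infeasible. The converse is false. The *min-cut max-flow ratio* measures how much spare capacity the cuts need before feasibility is guaranteed. It never exceeds $k$, since each commodity can be routed on its own.

For undirected networks the ratio is much smaller. Leighton and Rao [11] proved an $O(\log n)$ bound for uniform demands. Klein, Rao, Agrawal, and Ravi [10] treated general demands, and Klein, Plotkin, and Rao [9] obtained $O(\log D)$ for planar networks, where $D$ is the sum of the demands, assumed integral. Plotkin and Tardos [14] then replaced $\log D$ by $\log k$ in these bounds. They divided the commodities into groups of comparable demand and proved that, if each group is feasible alone, then all groups can be routed together with congestion 4. The general bound was later lowered to $O(\log k)$ [2, 12], and the planar bound to $O(\sqrt{\log k})$ [15].

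Plotkin and Tardos left the directed case open. For unrestricted directed networks, the ratio is now known to be polynomial in $n$. Chuzhoy and Khanna [5] proved a lower bound of $\tilde\Omega(n^{1/7})$, and Bodwin and Samborska [3] proved an upper bound of $n^{1/3+o(1)}$. In terms of $k$, the trivial bound is tight up to a constant; see the example that opens Section 5, and [16] for multicuts.

Directed *planar* networks behave better. Kawarabayashi and Sidiropoulos [8] bounded their ratio by $O(\log^3n)$, and the corresponding ratio for multicuts by $O(\log^2n)$. Chekuri and Jain [4] treat node weights, and An and Filtser [1] obtain $O(\log n)$ for bounded treewidth. These results suggest that the planar theorem of [14] might survive in directed networks, with a few more factors of $\log k$. We know of no earlier bound in terms of $k$ alone that improves on $O(k)$, and of no earlier planar lower bound polynomial in $k$.

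We show that the answer lies halfway between these possibilities. The ratio in directed planar networks is $O(\sqrt k\log^{7/2}k)$ (Corollary 4.4), and it can be $\Omega(\sqrt k)$ (Theorem 5.1). The large ratio comes entirely from the interaction between demands of different magnitudes. For integral demands the ratio is $O(\log^2k\log D)$, so the lower bound has to use very large demands. The constant 4 of Plotkin and Tardos becomes a quantity between $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$. Their companion theorem on cuts remains true, and gives a randomized $O(\log^3k)$-approximation algorithm for the min-cut in directed planar networks.

The bound for comparable demands, in Section 3, is an adaptation of [8]. The new arguments are in Sections 4 and 5. The upper bound rests on counting pairs of points: a commodity that occupies a fraction $w$ of the network accounts for about a $w^2$ share of the pairs, and these lie at a distance that identifies its group. The lower bound is built from an arrangement of lines with many slopes.

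It remains open whether the logarithmic factors can be removed, and what the exponent is for other minor-closed classes of networks.

## 2 Definitions and Notation

An instance consists of a directed graph $G$, a capacity $u(e)>0$ for each arc, and $k\ge2$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\neq s_i$ reachable from $s_i$, and a demand $d_i>0$. The network is *planar* if the underlying undirected graph is planar. The terminals may lie anywhere.

The *max-flow* $z^*$ is the largest $z$ such that $zd_i$ units of every commodity $i$ can be sent simultaneously along directed paths within the capacities. The *congestion* is $\lambda^*=1/z^*$.

A set $F$ of arcs *separates* commodity $i$ if it meets every directed path from $s_i$ to $t_i$. Let $u(F)$ be its capacity and $d(F)$ the total demand it separates. The *min-cut* is
$$S^*=\min_{F:\,d(F)>0}\frac{u(F)}{d(F)},$$
and $S^*\ge z^*$. This is the usual definition for directed networks. Allowing only cuts given by a bipartition of the nodes can only increase the min-cut, so our lower bound applies to that version too. Our upper bounds do not.

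Given arc lengths $\ell\ge0$, we write $\operatorname{dist}$ for directed distance and put $\delta_i=\operatorname{dist}(s_i,t_i)$. The *volume* of a subgraph is the sum of $u(e)\ell(e)$ over its arcs. By linear programming duality,
$$\lambda^*=\max\Big\{\sum_i d_i\delta_i\ :\ \ell\ge0,\ \operatorname{vol}(G)=1\Big\}.\tag{1}$$
Logarithms are to base 2.

## 3 Min-Ratio Cuts in Networks with Comparable Demands

In this section we bound the ratio in terms of $k$ and the range of the demands. We follow Kawarabayashi and Sidiropoulos [8], who use the layering and the path separators of Thorup [17]. To remove the dependence on $n$, we balance each recursion by the number of commodities.

**Lemma 3.1** Suppose that a directed planar network has lengths for which $\delta_i\ge1$ for each of at most $k$ commodities. Then some set of arcs of capacity $O(\log^2k)\operatorname{vol}(G)$ separates all of them. Such a set can be found in randomized polynomial time.

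*Proof:* First cut all arcs longer than $1/12$, at cost at most $12\operatorname{vol}(G)$. From now on $G$ is a weak component of what remains. Distances are always measured in this graph, regardless of later cuts.

The *out-ball* of radius $\theta$ around a node set $A$ is $\{v:\operatorname{dist}(A,v)\le\theta\}$. If $\theta$ is uniform in an interval of length $\eta$, an arc $e$ leaves this ball with probability at most $\ell(e)/\eta$. The same holds for arcs entering the *in-ball* $\{v:\operatorname{dist}(v,A)\le\theta\}$.

*One short path.* Let $P$ be a directed path in $G$ of length at most $1/3$, and let $H$ be a subgraph. We claim that all $s_i$–$t_i$ paths in $H$ that visit $P$ can be cut at total cost $O(\log k)\operatorname{vol}(H)$.

Let $A_i$ be the longest prefix of $P$ whose nodes are all at distance at least $1/3$ from $s_i$. Every other node of $P$ is within $2/3$ of $s_i$, so its distance to $t_i$ is at least $1/3$. It suffices to cut all paths in $H$ from $s_i$ to $A_i$, and all those from $P\setminus A_i$ to $t_i$. The two tasks are symmetric, and we describe the first.

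Number the commodities so that $A_1\subseteq A_2\subseteq\cdots$, and let $m$ be the median index. Choose an in-ball $U$ around $A_m$, of radius less than $1/3$, such that the arcs of $H$ entering it have capacity at most $3\operatorname{vol}(H)$. Cut these arcs. For $i\le m$, a surviving path to $A_i$ lies inside $U$. For $i\ge m$, we have $s_i\notin U$, so a surviving path from $s_i$ lies outside $U$. Thus commodity $m$ is finished, and we recurse on two disjoint subgraphs with at most half of the commodities each. This proves the claim.

*Layers.* Add a node $v_0$ with one arc of length zero into $G$, and put $V_0=\{v_0\}$. For $p\ge1$, let $V_p$ be an out-ball around $V_{p-1}$ if $p$ is odd, and an in-ball if $p$ is even. The radii are independent and uniform in $[1/6,1/3]$. These sets eventually exhaust $G$. Cut the arcs leaving each out-ball and the arcs entering each in-ball.

An arc with head $b$ can be cut at an odd step $p$ only if $b\notin V_{p-1}$ and $\operatorname{dist}(V_{p-1},b)\le5/12$. Each odd step either absorbs $b$ or reduces this distance by at least $1/12$. So the arc is at risk in $O(1)$ odd steps, and symmetrically in $O(1)$ even steps. The expected cost is $O(\operatorname{vol}(G))$.

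Let $L_p=V_p\setminus V_{p-1}$. A surviving arc between different layers goes from an even layer to an adjacent odd layer. Hence every surviving source-sink path lies within some $L_p\cup L_{p+1}$.

*Separators.* Each layer $L_q$ is attached to $V_{q-1}$ by a forest of shortest directed paths of length at most $1/3$. In particular, $V_{p-1}$ is weakly connected. Contract it to a root in $G[V_{p+1}]$. The result is a planar graph with a spanning tree in which the non-root nodes of any root path are covered by two directed paths of length at most $1/3$.

We use the fundamental cycle lemma of Lipton and Tarjan [13]: given a planar graph with a rooted spanning tree and nonnegative node weights, there are two root paths whose removal leaves components with at most $2/3$ of the weight each.

Let $H$ be the surviving subgraph on $L_p\cup L_{p+1}$, and weight each node of $H$ by the number of sources at it. The lemma gives four short directed paths. Apply the claim to each of them, discard their nodes, and recurse on the weak components of the rest of $H$, using the same spanning tree. There are $O(\log k)$ levels, and the subgraphs at one level are disjoint. Each arc lies in at most two of the sets $L_p\cup L_{p+1}$, so the total cost is $O(\log^2k)\operatorname{vol}(G)$. ∎

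The passage from multicuts to ratio cuts is due to Kahale [7]. Let $\hat D=\sum_i d_i/d_{\min}$.

**Corollary 3.2** In a directed planar network, $S^*/z^*=O(\log^2k\log\hat D)$. A cut attaining this bound can be found in randomized polynomial time.

*Proof:* Take lengths attaining (1), order the commodities so that $\delta_1\ge\delta_2\ge\cdots$, and put $D_i=d_1+\dots+d_i$. Since $\sum_i d_i/D_i\le1+\ln\hat D$, some $i$ has $D_i\delta_i\ge\lambda^*/(1+\ln\hat D)$. Apply Lemma 3.1 to the first $i$ commodities with lengths $\ell/\delta_i$. The resulting cut has capacity $O(\log^2k)/\delta_i$ and separates demand at least $D_i$. ∎

## 4 Min-Ratio Cuts in Networks with Arbitrary Demands

As in [14], we group the commodities by demand. Let $K=10^4k$, and let $Q_p$ contain the commodities with
$$K^{p-1}d_{\min}\le d_i<K^pd_{\min}.$$
For each nonempty group, let $z_p^*$, $\lambda_p^*$, and $S_p^*$ refer to the problem containing only that group. Corollary 3.2 gives $S_p^*=O(\log^3k)\,z_p^*$ in planar networks.

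The argument of [14] for cuts does not depend on the network being undirected.

**Theorem 4.1** In any directed network, $S^*\le\min_pS_p^*\le3S^*$.

*Proof:* The first inequality is immediate. For the second, let $F$ attain $S^*$, and let $Q_p$ be the last group in which $F$ separates a commodity. That commodity has more demand than all groups before $Q_{p-1}$ together. Hence one of $Q_p$ and $Q_{p-1}$ contributes at least a third of $d(F)$. ∎

**Corollary 4.2** The min-cut of a directed planar network can be approximated to within $O(\log^3k)$ in randomized polynomial time.

*Proof:* Apply Corollary 3.2 to each group and keep the best cut. ∎

The rerouting argument of [14] for flows traverses flow paths backwards, and is not available here. The following theorem takes its place.

**Theorem 4.3** In a directed planar network, $\lambda^*=O(\sqrt{k\log k})\max_p\lambda_p^*$.

We first note that it gives the upper bound announced in the introduction.

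**Corollary 4.4** In a directed planar network, $S^*/z^*=O(\sqrt k\log^{7/2}k)$.

*Proof:* We have $S^*\le\min_pS_p^*\le O(\log^3k)\min_pz_p^*\le O(\sqrt k\log^{7/2}k)\,z^*$. ∎

The proof of Theorem 4.3 uses planarity only through the next lemma, a form of the standard uncrossing of a planar flow. Let $\mathbb T$ be the circle of circumference 1, and write $|\cdot|$ for Lebesgue measure.

**Lemma 4.5** Let $f$ be a rational acyclic $s$–$t$ flow of value $d>0$ in a directed planar graph. There are directed $s$–$t$ paths $P(\alpha)$, piecewise constant in $\alpha\in\mathbb T$, and a position $\psi(v)\in\mathbb T$ for every node $v$, with these properties.

1. For every arc, $f(e)=d\cdot|\{\alpha:e\in P(\alpha)\}|$.
2. Let $R$ be a path from a node of $P(\alpha)$ to $v$. Then $R$ shares a node with $P(\alpha')$ for every $\alpha'$ in one of the two open intervals between $\alpha$ and $\psi(v)$.

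*Proof:* Replace the arcs by parallel copies that each carry $d/N$ units, for a suitable integer $N$. Draw the graph on the sphere, with nodes as small discs and arcs as thin bands.

At a node other than $s$ and $t$, equally many copies enter and leave. Repeatedly join an entering and a leaving copy that are consecutive among the unjoined copies around the disc. These joins do not cross. Since $f$ is acyclic, we obtain $N$ simple $s$–$t$ paths, drawn as curves that meet only at their ends.

The curves have a cyclic order, and they divide the sphere into $N$ regions, each between two consecutive curves. Assign the paths consecutive intervals of $\mathbb T$ of length $1/N$. The regions then correspond to the endpoints of these intervals. In the disc of $v$, mark a point on no curve, and let $\psi(v)$ be the endpoint corresponding to its region.

Suppose that $R$ misses a path in each of the two intervals. The curves of these two paths form a closed curve that separates the interior of the curve of $P(\alpha)$ from the marked point of $v$. But the discs and bands of $R$ connect the two and avoid the closed curve, a contradiction. ∎

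We also use the Hardy–Littlewood maximal inequality. If $\nu$ is a finite measure on $\mathbb T$ and $c>0$, then the points lying in some interval $I$ with $\nu(I)>c|I|$ form a set of measure at most $3\nu(\mathbb T)/c$.

*Proof of Theorem 4.3:* By continuity we may assume that the data are rational. Scale the capacities so that $\max_p\lambda_p^*=1$. At the cost of a factor 2, consider only the groups of one parity. Write $i\prec j$ if $i$ belongs to a later group than $j$. Then $d_i>Kd_j$.

Choose a rational acyclic flow $f_j$ of value $d_j$ for each commodity, so that the flows of any one group together obey the capacities. Take lengths attaining (1) for the commodities under consideration, and put $w_j=d_j\delta_j$. Then
$$w_j\le\sum_ef_j(e)\ell(e)\le1.\tag{2}$$
Discard the commodities with $w_j<1/k$, whose total weight is at most 1. Let $W\le k$ be the sum of the remaining $w_j$. We must show that $W=O(\sqrt{k\log k})$, and we may assume $W\ge100$.

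Now $1/(kd_j)\le\delta_j\le1/d_j$. Call $[\delta_j/10,\ 202/d_j]$ the *window* of $j$. By the choice of $K$, if $i\prec j$ then the window of $i$ lies entirely below the window of $j$.

*Step 1: spreading each commodity over the network.* Regard each arc $e$ as a one-way segment of length $\ell(e)$, and extend $\operatorname{dist}$ to the points of these segments. Give $e$ the measure $u(e)$ times length. This measure, denoted $\operatorname{vol}$, has total mass 1, and all integrals over points are taken with respect to it.

Apply Lemma 4.5 to $f_j$ to get $P_j$ and $\psi_j$. Call $P_j(\alpha)$ *short* if its length is at most $200/d_j$. By (2), the other values of $\alpha$ have measure at most $1/200$.

Along $P_j(\alpha)$, the function $\operatorname{dist}(s_j,\cdot)$ goes from 0 to $\delta_j$. It increases at unit speed inside arcs, and its only jumps are downward. For $0<\beta<1$, let $x_j(\alpha,\beta)$ be the *last* point of the path at which this function equals $\beta\delta_j$. We ignore the finitely many $\beta$ for which this value is attained or approached at an end of an arc. Every node of the path at distance less than $\beta\delta_j$ from $s_j$ precedes $x_j(\alpha,\beta)$.

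For a point $y$ inside an arc $e$, define
$$\rho_j(y)=\frac{d_j}{u(e)}\,\big|\{\alpha:\ P_j(\alpha)\text{ is short and }y=x_j(\alpha,\beta)\text{ for some }\beta\}\big|.$$
Since $\rho_j(y)\le f_j(e)/u(e)$, every group satisfies
$$\sum_{j\in Q_p}\rho_j(y)\le1.\tag{3}$$
For fixed $\alpha$, the map $\beta\mapsto x_j(\alpha,\beta)$ is injective and piecewise linear with speed $\delta_j$. So for any measurable set $Y$ of points,
$$\int_Y\rho_j=w_j\,\big|\{(\alpha,\beta):\ P_j(\alpha)\text{ is short and }x_j(\alpha,\beta)\in Y\}\big|.\tag{4}$$
In particular, $\int\rho_j\le w_j$. Note also that $\rho_j(y)>0$ implies $\operatorname{dist}(y,t_j)\le200/d_j$.

*Step 2: removing exceptional pairs.* Call a point $y$ *rich for $j$* if
$$\sum_{i\prec j}\rho_i(y)\ge W/200.$$
Call $(\alpha,\beta)$ *good for $j$* if $P_j(\alpha)$ is short and $x_j(\alpha,\beta)$ is rich for $j$. Otherwise call it *bad*, and let $b_j$ be the measure of the bad pairs.

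For fixed $y$, the commodities for which $y$ is not rich form an initial run of groups in the order $\prec$. By (3), their values $\rho_j(y)$ add up to at most $W/200+1$. Using (4), we get
$$\sum_jw_jb_j\le\frac W{200}+\frac W{200}+1\le\frac W{50}.$$

Call $\alpha$ *typical for $j$* if every interval $I\subseteq\mathbb T$ containing $\alpha$ satisfies the following two conditions.

* (a) The bad pairs in $I\times(0,1)$ have measure at most $|I|/6$.
* (b) The commodities $i$ with $\psi_j(t_i)\in I$ have total weight $\sum w_i\le100W|I|$.

By the maximal inequality, the other values of $\alpha$ have measure at most $18b_j+3/100$. Let $E_j'$ be the set of good pairs with $\alpha$ typical and $\beta\le1/3$. Then $|E_j'|\ge1/3-1/100-7b_j$, and hence
$$\sum_jw_j|E_j'|\ge W/6.$$

Next, let
$$\tau(x,R)=\sum\{w_i:\operatorname{dist}(x,t_i)\le R\},\qquad\tau_j(x)=\tau(x,\delta_j/10).$$
If $x$ is rich for $j$, then some $i\prec j$ has $\operatorname{dist}(x,t_i)\le200/d_i\le\delta_j/10$. Thus $1/k\le\tau_j(x)\le k$.

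Let $E_j$ consist of the pairs in $E_j'$ whose point $x=x_j(\alpha,\beta)$ satisfies
$$\tau(x,202/d_j)\le2\tau_j(x).\tag{5}$$
If $x$ is rich for $j$ and (5) fails, then the nondecreasing function $\tau(x,\cdot)$ more than doubles across the window of $j$. For a given $x$, this can happen in at most $2\log k$ groups. By (3) and (4),
$$\sum_jw_j|E_j|\ge W/6-2\log k.\tag{6}$$

*Step 3: many points lie at a distance in the window of $j$.* Let $x=x_j(\alpha,\beta)$ with $(\alpha,\beta)\in E_j$. Define
$$Y_j(x)=\{y:\ y\text{ is rich for }j,\ \ \delta_j/3\le\operatorname{dist}(x,y)\le201/d_j\}.$$
We claim that
$$\int_{Y_j(x)}\rho_j\ \ge\ \frac{w_j\,\tau_j(x)}{600W}.\tag{7}$$

Take a shortest path from $x$ to each sink counted in $\tau_j(x)$. Each begins by going to the head of the arc containing $x$, which is a node of $P_j(\alpha)$. Lemma 4.5 gives an interval for each of these paths. The union of their closures is an interval $I$, possibly all of $\mathbb T$, that contains $\alpha$ and the positions of all these sinks. By (b),
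$$|I|\ge\frac{\tau_j(x)}{100W}.$$
For all but finitely many $\alpha'\in I$, the path $P_j(\alpha')$ contains a node $v$ with $\operatorname{dist}(x,v)\le\delta_j/10$.

Consider such an $\alpha'$ and a good pair $(\alpha',\beta')$ with $\beta'\ge2/3$. Put $y=x_j(\alpha',\beta')$. Since
$$\operatorname{dist}(s_j,v)\le\delta_j/3+\delta_j/10<\beta'\delta_j,$$
the node $v$ precedes $y$ on a short path. Therefore $\operatorname{dist}(x,y)\le201/d_j$. The triangle inequality from $s_j$ gives $\operatorname{dist}(x,y)\ge\delta_j/3$. So $y\in Y_j(x)$.

By (a), these pairs $(\alpha',\beta')$ have measure at least $|I|/3-|I|/6=|I|/6$. Now (4) gives (7).

*Step 4: counting.* Fix a point $x$, and let $J(x)$ be the set of $j$ with $x\in x_j(E_j)$. We show that
$$\sum_{j\in J(x)}w_j=O(\log k).\tag{8}$$
Divide $J(x)$ into $O(\log k)$ sets $J_q$, according to the integer $q$ with $2^q\le\tau_j(x)<2^{q+1}$. For a nonempty $J_q$, let $R$ be the largest value of $202/d_j$ over $j\in J_q$, and let $T=\{i:\operatorname{dist}(x,t_i)\le R\}$. By (5), $T$ has weight less than $2^{q+2}$. Consequently the set
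$$Z=\Big\{y:\sum_{i\in T}\rho_i(y)\ge W/200\Big\}$$
has volume at most $800\cdot2^q/W$.

Let $j\in J_q$ and $y\in Y_j(x)$. Every $i\prec j$ with $\rho_i(y)>0$ satisfies
$$\operatorname{dist}(x,t_i)\le201/d_j+200/d_i\le R,$$
and so belongs to $T$. Since $y$ is rich for $j$, it follows that $Y_j(x)\subseteq Z$.

Moreover, $\operatorname{dist}(x,y)$ lies in the window of $j$. Hence all $j$ for which $Y_j(x)$ contains a given point belong to one group. By (7) and (3),
$$\frac{2^q}{600W}\sum_{j\in J_q}w_j\ \le\ \sum_{j\in J_q}\int_{Y_j(x)}\rho_j\ \le\ \operatorname{vol}(Z)\ \le\ \frac{800\cdot2^q}{W}.$$
Thus each $J_q$ has weight $O(1)$, which proves (8).

Finally, (4) and $\rho_j\le1$ give $w_j|E_j|\le\operatorname{vol}(x_j(E_j))$. Integrating (8) over $x$ yields
$$\sum_jw_j^2|E_j|=O(\log k).$$
By the Cauchy–Schwarz inequality, $\sum_jw_j|E_j|=O(\sqrt{k\log k})$. Together with (6), this gives $W=O(\sqrt{k\log k})$. ∎

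## 5 Networks with a Large Min-Cut Max-Flow Ratio

Without planarity it is easy to make demands of all magnitudes compete. Take $2^k$ unit-capacity arcs, joined in a row by uncapacitated arcs. For $i=1,\dots,k$, divide the row into blocks of $2^i$ unit arcs. Add uncapacitated arcs from a new source $s_i$ to the start of each block, and from the end of each block to a new sink $t_i$. With $d_i=2^{k-i}$, each commodity needs the whole capacity of the row, so $z^*=1/k$. Each is feasible alone and the demands decrease geometrically, so $S^*\ge1/2$.

If this network is drawn in the plane, its crossings create shortcuts. We obtain the same effect in a planar network by giving each magnitude its own direction of travel. With $r$ magnitudes, this takes $r$ commodities of each.

**Theorem 5.1** For every $r\ge2$ there is an acyclic directed planar network with $k=r^2$ commodities, $r^{O(r)}$ nodes, and integral demands of sum at most $(100r)^r$, in which $S^*\ge1/2$ and $z^*=O(1/r)$.

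**Corollary 5.2** Let $k,D\ge2$. Over directed planar networks with at most $k$ commodities and integral demands of sum at most $D$, the worst value of $S^*/z^*$ is $\min\{\sqrt k,\log D\}$ up to factors polylogarithmic in $k$.

*Proof:* The upper bound follows from Corollaries 3.2 and 4.4. For the lower bound, use the largest $r$ with $r^2\le k$ and $(100r)^r\le D$. This gives $\Omega(\min\{\sqrt k,\log D/\log k\})$. If no such $r\ge2$ exists, this quantity is bounded and $S^*/z^*\ge1$ suffices. ∎

We first describe an infinite graph, of which the network will be a finite part. Put $B=100r$ and $g_j(x,y)=y-jx$. For $j=1,\dots,r+2$, *family $j$* consists of the lines
$$B^jg_j(x,y)\in\gamma_j+\mathbb Z.$$
These have slope $j$ and vertical spacing $B^{-j}$. Choose the offsets $\gamma_j\in(0,1)$ generically, so that no three lines meet. A crossing point of two lines is a *vertex*, and the one with smaller slope is its *flat line*.

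For $i\ge2$, an *$i$-cell* is a face of the arrangement of families $1,\dots,i$. It is a convex polygon. Since $x=g_{i-1}-g_i$, its horizontal extent is at most $2/B$. A cell $C$ has a unique leftmost corner $L(C)$ and a unique rightmost corner $R(C)$. We call the $(r+2)$-cells *atoms*.

Each vertex $v$ gives two nodes, $v^+$ and $v^-$. There are four kinds of arcs.

* An *upper arc* $v_1^+\to v^+$ for each $v$, where $v_1$ is the nearest vertex to the left on the flat line of $v$.
* A *lower arc* $v^-\to v_2^-$ for each $v$, where $v_2$ is the nearest vertex to the right on the flat line of $v$.
* A *switch* $v^-\to v^+$ for each $v$.
* A *toll arc* $L(A)^+\to R(A)^-$ for each atom $A$.

Toll arcs have length 1. All other arcs have length 0 and are called *free*. The rule that the flatter line continues at a crossing is the one that defines a horizon tree in the work of Edelsbrunner and Guibas [6].

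The graph is acyclic, because every arc except a switch moves to the right. To see that it is planar, draw upper arcs just above their lines, lower arcs just below, and toll arcs inside their atoms. Near $v$, all arcs at $v^+$ other than the switch lie above the flat line of $v$, and all those at $v^-$ lie below it. So $v$ can be split into its two nodes without a crossing.

The first lemma says that there are no shortcuts, in any of the directions.

**Lemma 5.3** For each family $i$, the function $g_i$ increases by at most $(4m+3)B^{-i}$ along a directed path with $m$ toll arcs.

*Proof:* An atom lies between consecutive lines of family $i$, so a toll arc increases $g_i$ by at most $B^{-i}$.

A free path consists of lower arcs, then possibly a switch, then upper arcs. A path of lower arcs turns onto every flatter line that it meets. It therefore uses at most one segment from each family $j$, and no line of family $j-1$ crosses the interior of this segment. For $j\ge2$, the segment thus has horizontal extent at most $B^{1-j}$. The same holds for a path of upper arcs, read backwards.

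Along a line of family $j$, the function $g_i$ changes at rate $j-i$ per unit of $x$. Hence a free path increases $g_i$ by at most
$$2\sum_{j>i}(j-i)B^{1-j}\le3B^{-i}.$$
The whole path consists of $m$ toll arcs and $m+1$ free paths. ∎

The second lemma says that flow crossing a cell can use any toll arc in it.

**Lemma 5.4** Let $C$ be an $i$-cell, and let $C'\subseteq C$ be an $i'$-cell with $i'\ge i$. There are free paths from $L(C)^+$ to $L(C')^+$ and from $R(C')^-$ to $R(C)^-$, using only vertices in the closure of $C$.

*Proof:* By induction it suffices to take $i'=i+1$. The construction is symmetric under a half turn with all arcs reversed, so it suffices to find the first path.

Let $v$ be a vertex on the lower boundary of $C$, other than $L(C)$ and $R(C)$. The boundary arrives at $v$ from the left along the flat line of $v$. If $v$ is a corner, this follows from convexity. Otherwise the second line through $v$ enters $C$, and so belongs to a family beyond $i$. Hence upper arcs lead from $L(C)^+$ to every such $v^+$.

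The lower side of $C'$ at $L(C')$ lies on the flatter of two lines from families at most $i+1$. That line belongs to a family at most $i$. So $L(C')$ lies on the lower boundary of $C$, and it is not $R(C)$. ∎

In particular, flow can go from $L(C)^+$ to $R(C)^-$ so that each unit uses one toll arc, and the atoms of $C$ receive shares proportional to their areas. We call this *spreading* the flow over $C$.

We next arrange the cells into chains. Let $n_j=\lfloor B^jg_j-\gamma_j\rfloor$, and call $n_1+\dots+n_i$ the *depth* of an $i$-cell. A vertical line that avoids the vertices meets exactly one $i$-cell of each depth.

Suppose we pass from an $i$-cell through its rightmost corner into the opposite cell. If the lines at that corner belong to families $j<j'$, then $n_j$ increases by 1 and $n_{j'}$ decreases by 1. So the $i$-cells of depth $a$ form an infinite left-to-right chain, in which the rightmost corner of each is the leftmost corner of the next. We call this chain the *$i$-belt* $a$. Flow can follow a belt by being spread over each cell and then taking a switch.

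Belts are nearly straight. Put
$$M_i=\sum_{j\le i}B^j,\qquad\sigma_i=\frac1{M_i}\sum_{j\le i}jB^j.$$
Then $0<i-\sigma_i\le2/B$. On the $i$-belt $a$ we have $a\le M_i(y-\sigma_ix)\le a+2i$. Since $2i/M_i\le1/B$, it follows that
$$|g_i-a/M_i|\le(2|x|+1)/B\quad\text{on the $i$-belt }a.\tag{9}$$

The commodities are indexed by $(i,h)$, where $2\le i\le r+1$ and $1\le h\le r$. We call $i$ the *class*. Commodity $(i,h)$ is specified as follows.

* Its demand is $B^{-i}$.
* Its source is $L(C)^+$, where $C$ is the first cell of the $i$-belt $hM_i$ whose closure meets the line $x=-1$.
* Its sink is $R(C')^-$, where $C'$ is the last cell of the $i$-belt $(h+1)M_i$ whose closure meets the line $x=3$.

Let $\Gamma$ be the rectangle $[-2,4]\times[-8r,8r]$.

**Lemma 5.5** All demands of a class $i$ can be routed through cells contained in $\Gamma$, so that the toll arc of each atom $A$ carries at most $\operatorname{area}(A)+\epsilon_i(A)$, where $\epsilon_i\ge0$ and $\sum_A\epsilon_i(A)=O(1)$.

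*Proof:* Fix $h$, and put $a=hM_i$ and $a'=(h+1)M_i$. Divide the demand into $B^{i+1}$ portions of size $B^{-2i-1}$, one for each integer $b$ with
$$(h-1)M_{i+1}\le b<(h-1)M_{i+1}+B^{i+1}.$$

Along the $(i+1)$-belt $b$, the depth of the enclosing $i$-cell is $b-n_{i+1}$. It increases by 0 or 1 at each step. It is unbounded in both directions, since $\sigma_{i+1}<i+1$. Let $C_1$ and $C_2$ be the first cells of this belt at which it equals $a$ and $a'$, respectively.

Apply (9) for $i$ and for $i+1$ to the identity $x=g_i-g_{i+1}$. On the cells from $C_1$ to $C_2$, it shows that $x$ is within $(4|x|+2)/B$ of $[0,2]$. These cells and their enclosing $i$-cells therefore lie in $-1<x<3$.

Portion $b$ is routed in three stages.

1. It follows the $i$-belt $a$ from the source to the leftmost corner of the $i$-cell containing $C_1$, and then takes a free path to $L(C_1)^+$.
2. It follows the $(i+1)$-belt $b$ to $R(C_2)^-$.
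3. It takes a free path to the rightmost corner of the $i$-cell containing $C_2$, and then follows the $i$-belt $a'$ to the sink.

The free paths exist by Lemma 5.4. By (9), all cells used lie in $\Gamma$.

Different portions in class $i$ have different values of $b$, even for different $h$. So stage 2 spreads at most $B^{-2i-1}$ units over any $(i+1)$-cell. Call such a cell *regular* if it is a full parallelogram between consecutive lines of families $i$ and $i+1$. A regular cell has area exactly $B^{-2i-1}$, so each of its atoms receives at most its own area in stage 2.

Let $\epsilon_i(A)$ be all the other flow on the toll arc of $A$. It comes from irregular cells in stage 2, and from stages 1 and 3.

An irregular cell has a side on a line of some family $j\le i-1$. There are $O(rB^j)$ lines of this family that meet $\Gamma$. Inside $\Gamma$, each crosses at most $6|j'-j|B^{j'}+1$ lines of family $j'$. Summing over $j'\le i+1$, each borders $O((i+1-j)B^{i+1})$ cells there. The number of irregular cells in $\Gamma$ is thus
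$$\sum_{j\le i-1}O\big(r(i+1-j)B^{i+j+1}\big)=O(rB^{2i}).$$
Together they receive $O(r/B)$ flow in stage 2.

For stages 1 and 3, consider the quantity $\sum_{j<i}(i-j)n_j$. It increases by at least 1 at each step along an $i$-belt. On the part of the belt in $\Gamma$, the identity $g_j=g_i+(i-j)x$ and (9) show that $n_j$ varies by $O((i-j)B^j)$. This part therefore has $O(B^{i-1})$ cells. The class has total demand $rB^{-i}$, so stages 1 and 3 also contribute $O(r/B)$ to $\sum_A\epsilon_i(A)$. Since $B=100r$, the lemma follows. ∎

*Proof of Theorem 5.1:* Give each arc a capacity equal to the largest flow that any one class sends through it in Lemma 5.5, and delete the unused arcs and nodes. The network lies in $\Gamma$, so it has $r^{O(r)}$ nodes. By construction, each class is feasible alone.

Let $F$ be any set of arcs with $d(F)>0$. Let $i$ be the smallest class in which it separates a commodity, and let $d\ge B^{-i}$ be the demand it separates in that class. Then $u(F)\ge d$. All later classes together have demand at most $rB^{-i}/(B-1)\le d$. Hence $d(F)\le2d$, and $S^*\ge1/2$.

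The volume of the network is the total capacity of its toll arcs. By Lemma 5.5, this is at most
$$\operatorname{area}(\Gamma)+\sum_i\sum_A\epsilon_i(A)=O(r).$$
By (9), $g_i$ increases by at least $1/2$ from the source to the sink of a commodity of class $i$. Lemma 5.3 then shows that every path for this commodity has at least $B^i/10$ toll arcs. So each of the $r^2$ commodities needs volume at least $1/10$ to ship its full demand. It follows that $z^*r^2/10=O(r)$, that is, $z^*=O(1/r)$.

Finally, multiply all capacities and demands by $B^{r+1}$. This leaves $S^*$ and $z^*$ unchanged, and the demands become integers with sum at most $B^r$. ∎

*Remark:* In this network $K=B^2$, so each group $Q_p$ of Section 4 contains at most two classes and has $\lambda_p^*\le2$. Since $\lambda^*=\Omega(\sqrt k)$, Theorem 4.3 is best possible up to a factor $O(\sqrt{\log k})$.
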